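\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Ex}{Example}
\newtheorem{Alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\bf Forecasting rates for generically observed time series with more components than shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain on an unknown $d$-dimensional compact set is driven by $q<d$ unobserved shocks through an unknown Lipschitz map, and only $p$ unknown Lipschitz functions of its state are recorded. We ask how closely a forecast built from $T$ observations can match, in mean absolute error, the conditional mean given the hidden state. We assume that the transitions are non-concentrated and $q$-dimensional in both directions of time, that the chain is uniformly ergodic on average, and that the observation map is generic, in the sense that it carries an arbitrarily small random Lipschitz perturbation. No observability condition is imposed. Without measurement errors, if $q<p<d$ and either $p\ge q+2$ or $q=1$, the minimax error is $T^{-1/(d+\max\{q,2\})+o(1)}$. Thus the dimension of the manifold of sliding windows, which can be much larger, does not govern the rate. For $p=q+1\ge3$ our lower and upper bounds have denominators $d+q$ and $d+q+1$. For $p\le q$ the minimax error does not tend to zero. The forecast tolerates small bounded measurement errors. It is defined by an exhaustive search.
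\end{abstract}

\section{Introduction}

This paper is about predicting a multivariate time series whose law of motion is unknown and nonlinear, and whose state is only partly observed. The usual substitute for the missing state is a sliding window of the last $b$ observations. For a series with $p$ components this gives a regression problem in dimension $pb$, where nonparametric methods converge slowly.

Puchkin, Timofeev and Spokoiny \cite{pts} proposed to assume that the windows lie near a manifold, to project them onto it, and to forecast by nearest neighbours. Their theorems bound the error of the fitted manifold, including for some non-mixing chains, but they do not bound the error of the forecast. This leaves two questions. When does a window of a stochastic system contain the information needed for prediction? Which dimension governs the accuracy that can be attained?

Suppose that the hidden state has dimension $d$ and receives $q$ new shocks at each step. A noiseless window is a function of one state and $b-1$ shock vectors, so the windows fill a set of dimension up to $m_b=d+q(b-1)$. This count gives a manifold structure, $m_b<pb$, exactly when $b(p-q)>d-q$. The standard guarantee for local averaging on such a set is $T^{-1/(m_b+2)}$, see \cite{kpo}. It also requires the conditional mean to be a Lipschitz function of the window, which can fail where the set of windows intersects itself.

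Reconstruction of a state from a window goes back to Takens \cite{tak} and to Sauer, Yorke and Casdagli \cite{syc}. Bara\'nski, Gutman and \'Spiewak proved an almost sure version \cite{bgs1} and bounded the probability of being close to a self-intersection \cite{bgs2}. These results concern deterministic systems. For stochastic systems, the reconstruction in \cite{sbdh} depends on the forcing sequence. The idea of compensating for dynamical noise by additional observed components is in Muldoon, Broomhead, Huke and Hegger \cite{mbhh}. In the linear theory, more outputs than shocks generically give a finite autoregression \cite{ad}. Recent work treats iterated function systems \cite{gl} and separates states by the laws of their windows \cite{gar}. Minimax prediction rates are known for hidden chains with finitely many states \cite{hjw}. To our knowledge, they were not known for the nonlinear model considered here.

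Our main result concerns Lipschitz systems with a generic observation map and no measurement errors, under the dimension and ergodicity assumptions of Section \ref{model}. If $q<p<d$, and either $p\ge q+2$ or $q=1$, then the minimax distance to the forecast of an oracle that knows both the system and its state is
\[
T^{-1/(d+\max\{q,2\})+o(1)}.
\]
For example, if $d=20$, $q=8$ and $p=10$, the shortest window with $m_b<pb$ gives the exponent $1/70$, whereas the minimax exponent is $1/28$. For $q\le2$ the exponent above is $1/(d+2)$, which cannot be improved even by revealing all the states.

The proof has two ingredients. The first is a stability bound with the exponent $p-q$ for reconstructing a state from a window. It is a counterpart of \cite[Theorem 1.7]{bgs2} for unobserved shocks, and it holds at all scales simultaneously. It shows that the present state can be read from the past window and also from the future window. The second ingredient uses this redundancy. A function of the past that agrees with a function of the future must be nearly a function of the state. Agreement can be checked without averaging out any randomness, and it leaves only a $d$-dimensional regression problem. The underlying principle is familiar from linear subspace identification \cite{mdvv} and multi-view regression \cite{kf}. We also use predictors built by chaining \cite{gg}, empirical nets \cite{rst}, and the selection rule of Yatracos \cite{yat}.

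There are three limitations. For $p=q+1\ge3$ our bounds do not match. Genericity is understood among Lipschitz maps and not among smoother ones. Finally, like the empirical risk minimiser analysed in \cite{pts}, our procedure is not computationally efficient.

Section \ref{model} sets up the model and Section \ref{method} defines the forecast. The theorems are stated in Section \ref{results} and proved in Section \ref{proofs}. The appendices contain the proofs of the lemmas.

\subsection*{Notations}

We write $|\cdot|$ for the maximum norm of a vector and for the cardinality of a finite set. Distances, closed balls $B(y,u)$ and Lipschitz constants refer to this norm. A set is $\eps$-separated if its points are at mutual distances at least $\eps$. The relation $A\lesssim A'$ means $A\le CA'$. Positive constants $c,C$ depend only on the parameters $N,d,q,p,L,\vartheta,\eta,b$ introduced below.

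\section{Statistical model}\label{model}

Let $1\le q<d\le N$ and $p\ge1$ be integers. We observe $Z_1,\dots,Z_T\in\R^p$, where
\begin{equation}\label{eq:model}
X_t=F(X_{t-1},\xi_t),\qquad Z_t=h(X_t)+e_t.
\end{equation}
The states belong to a compact set $\M\subset[0,1]^N$, and $F:\M\times[0,1]^q\to\M$. The shocks $\xi_t\in[0,1]^q$ are i.i.d. The measurement errors $e_t$ are i.i.d. and centred, with $|e_t|\le\sigma\le1$. The initial state $X_1$ has an arbitrary law, and $X_1$, the shocks and the errors are independent. The set $\M$, the maps and all the laws are unknown. The oracle forecast of $Z_{T+1}$ is $f(X_T)$, where
\[
f(x)=\E_\xi\, h(F(x,\xi)).
\]

Some observation maps lose the state entirely. As in embedding theory \cite{syc}, we exclude them by a small random perturbation. Fix $\vartheta\in(0,1/10]$ and put
\begin{equation}\label{eq:probe}
h=h_0+\vartheta\zeta,\qquad
\zeta(x)=2^{-N-1}\sum_{k\ge1}k^{-2}\sum_{v\in2^{-k}\mathbb Z^N}\alpha_{k,v}\,\big(2^{-k}-|x-v|\big)_+ .
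\end{equation}
The coefficients $\alpha_{k,v}$ are uniform on $[-1,1]^p$, independent of each other and of everything else. Random series of this type are used in \cite{hk}. At each level $k$, at most $2^N$ of the tent functions are nonzero at a given point. Hence $\zeta$ is always $1$-Lipschitz and $|\zeta|\le1$. The perturbation is drawn once and is not disclosed to the forecaster.

We make three assumptions with a common constant $L\ge1$. The first one fixes the regularity and the dimension of the state. For all $y$ and $0<\eps\le u$,
\begin{equation}\label{a1}\tag{A1}
\begin{gathered}
F\text{ and }h_0\text{ are $L$-Lipschitz},\qquad |h_0|\le L,\\
\text{$\eps$-separated subsets of }\M\cap B(y,u)\text{ have at most }L(u/\eps)^d\text{ points}.
\end{gathered}
\end{equation}
Cubes and compact $d$-dimensional submanifolds satisfy the packing bound.

The second assumption says that one step, forwards or backwards, has $q$ degrees of freedom. For $x,x'\in\M$, write $x\to_\eps x'$ if $|z-x|\le\eps$ and $|F(z,\omega)-x'|\le\eps$ for some $(z,\omega)$, which we call a witness. Let $\Gamma_\eps(x)$ be the set of $x'\in\M$ with $x\to_\eps x'$ or $x'\to_\eps x$. For all $x,y$ and $0<\eps\le u$,
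\begin{equation}\label{a2}\tag{A2}
\begin{gathered}
\text{$\eps$-separated subsets of }\Gamma_\eps(x)\cap B(y,u)\text{ have at most }L(u/\eps)^q\text{ points},\\
\p\big(F(x,\xi)\in B(y,u)\big)\le Lu.
\end{gathered}
\end{equation}

The third assumption is uniform ergodicity on average. The transition operator $\sP$ has a stationary law $\pi$, and for every bounded measurable $\phi$ there is a measurable $\psi$ with
\begin{equation}\label{a3}\tag{A3}
\psi-\sP\psi=\phi-\pi\phi,\qquad \|\psi\|_\infty\le L\|\phi\|_\infty .
\end{equation}
This holds whenever an average of powers of $\sP$ satisfies Doeblin's condition (Lemma \ref{l:doeblin}). Like the small ball condition in \cite{pts}, it allows periodic chains.

\begin{Ex}[hidden nonlinear autoregression]\label{ex:ar}
Let $U_t=G(U_{t-1},\dots,U_{t-k},\xi_t)\in[0,1]^q$, where $k\ge2$, $G$ is Lipschitz, and the conditional density of $U_t$ lies between two positive constants. Take $X_t=(U_t,\dots,U_{t-k+1})$, so that $d=kq$. A step in either direction copies $d-q$ coordinates, and $\sP^k$ has a density bounded from below. Hence \eqref{a1}--\eqref{a3} hold for any Lipschitz $h_0$ and large $L$.
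\end{Ex}

\begin{Ex}[random invertible maps]
Let $F$ be uniformly bi-Lipschitz in each argument and let $\xi_t$ have a bounded density. Two successors $y,y'$ of a point under $\to_\eps$, with witnessing shocks $\omega,\omega'$, satisfy $|y-y'|+\eps\asymp|\omega-\omega'|+\eps$. The same is true for two predecessors. This gives \eqref{a2}.
\end{Ex}

\section{Methodology}\label{method}

Assume $p>q$. The procedure uses $d,q,L,\sigma$ and a window length $b\ge2$. Put $H=L+1$ and
\begin{equation}\label{eq:n}
n=\begin{cases}d+\max\{q,2\},&p\ge q+2,\\ d+q+1,&p=q+1,\end{cases}
\qquad \rho=\max\{T^{-1/n},\sigma\},\qquad r=\rho\log^3(e/\rho).
\end{equation}
Each time $t$ has a past window and a future window,
\[
Y_t^-=(Z_{t-b+1},\dots,Z_t),\qquad Y_t^+=(Z_t,\dots,Z_{t+b-1}).
\]
Future windows are used only for training. Each component of $Z_{T+1}$ is predicted separately.

\subsection{Candidate predictors}

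An \emph{$\eps$-graph} is a directed graph on $\{1,\dots,k\}$, where $k\le L\eps^{-d}$, with out-degrees at most $L\eps^{-q}$. Each vertex carries a \emph{label} in $\R^p$ and a \emph{value} in $\R$, with all coordinates in $\eps\mathbb Z\cap[-H,H]$. A walk through $b$ vertices \emph{matches} a window $w\in\R^{pb}$ if its sequence of labels is within $3H^b\eps$ of $w$. For an $\eps$-graph $a$, take the lexicographically first walk matching $w$. Let $a^-(w)$ be the value of its last vertex and $a^+(w)$ the value of its first vertex. Both are zero if no walk matches.

We combine graphs of several resolutions. Let $J=\lfloor\log_2(1/\rho)\rfloor$, and for $0\le j\le J$ set
\[
\eps_j=\sqrt{2^{-j}\rho}\quad\text{if }p\ge q+2,\qquad \eps_j=\rho\quad\text{if }p=q+1 .
\]
In both cases $\rho\le\eps_j\le2^{-j}$. A \emph{candidate} is a sequence $g=(a_0,\dots,a_J)$ in which $a_j$ is an $\eps_j$-graph. It defines two functions
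\begin{equation}\label{eq:chain}
g^\pm=a_0^\pm+\sum_{j=1}^J\big[a_j^\pm-a_{j-1}^\pm\big]_{3\cdot2^{-j}},
\end{equation}
where $[\,\cdot\,]_s$ is the projection onto $[-s,s]$. There are finitely many candidates, and $|g^\pm|\le H+3$. The \emph{disagreement} of $g$ at time $t$ is
\[
\ell_g(t)=\sup\big\{|g^-(Y_t^-)-g^+(w)| : |w-Y_t^+|\le H^b\rho\big\}.
\]

\subsection{Pruning and selection}

Let $m=\lfloor T/5\rfloor$. Denote by $\widehat\E_1$ the average over $b\le t<b+m$ and by $\widehat\E_2$ the average over $b+m\le t<b+2m$. For $T\ge20b$ these involve only observations up to time $T/2$. For smaller $T$ we predict zero.

\begin{Alg}[forecast of the $i$-th component]\label{alg}\leavevmode
\begin{enumerate}
\item Sort the candidates by increasing $\widehat D(g)=\widehat\E_1\ell_g(t)$.
\item Go through them in this order. Add $g$ to a list $\mathcal L$, initially empty, unless the list already contains some $g_1$ with
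\[
\widehat\E_1|g^-(Y_t^-)-g_1^-(Y_t^-)|\le10\big(\widehat D(g)+r\big).
\]
\item Choose $\widehat g\in\mathcal L$ minimising
\[
\max_{g_1,g_2\in\mathcal L}\Big|\widehat\E_2\Big[\big(Z_{t+1,i}-g^-(Y_t^-)\big)\operatorname{sign}\big(g_1^-(Y_t^-)-g_2^-(Y_t^-)\big)\Big]\Big| .
\]
\item Return $\widehat Z_{T+1,i}=\widehat g^{\,-}(Y_T^-)$.
\end{enumerate}
\end{Alg}

\section{Theoretical results}\label{results}

For $p>q$ and $\eta\in(0,1)$, put
\[
\kappa=p-q,\qquad b_0(\eta)=\big\lceil 2(d+1)(d+\kappa)/\eta\big\rceil+6\kappa+1 .
\]

\begin{Th}\label{th:upper}
Assume \eqref{eq:model}, \eqref{eq:probe}, \eqref{a1}--\eqref{a3} and $p>q$. Let $\eta\in(0,1)$ and run Algorithm \ref{alg} with $b=b_0(\eta/2)$. There is a random variable $K(\zeta)$ with $\E K\lesssim1$ such that, for all $T$,
\[
\E\big[\,|\widehat Z_{T+1}-f(X_T)|\;\big|\;\zeta\,\big]\le K(\zeta)\,\max\{T^{-1/n},\sigma\}^{1-\eta},
\]
where $n$ is given by \eqref{eq:n}.
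\end{Th}

The rate therefore holds for almost every perturbation. It also holds on average over the perturbation, uniformly over the systems. To discuss optimality, define
\[
\mathfrak R_T=\inf_{\widehat Z_{T+1}}\ \sup\ \E\,|\widehat Z_{T+1}-f(X_T)| .
\]
The infimum is over all measurable functions of $Z_1,\dots,Z_T$. The supremum is over all $\M,F,h_0$ and laws of $X_1$ and $\xi_t$ satisfying \eqref{a1}--\eqref{a3}, with $\sigma=0$. The expectation includes $\zeta$.

\begin{Th}\label{th:lower}
There is $L_0=L_0(d)$ such that the following holds for $L\ge L_0$ and all sufficiently large $T$.
\begin{enumerate}
\item[(i)] If $q<p<d$, then $\mathfrak R_T\gtrsim T^{-1/(d+2)}$, even if $X_1,\dots,X_T$ are revealed.
\item[(ii)] If $q<p<d$, then $\mathfrak R_T\gtrsim T^{-1/(d+q)}$.
\item[(iii)] If $p\le q$, then $\mathfrak R_T\gtrsim1$.
\end{enumerate}
All three bounds remain true if $\zeta$ is revealed.
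\end{Th}

Since $\eta$ is arbitrary, the two theorems identify the exponent.

\begin{Cor}
Let $L\ge L_0$ and $q<p<d$, and suppose that $p\ge q+2$ or $q=1$. Then
\[
\lim_{T\to\infty}\frac{\log\mathfrak R_T}{\log T}=-\frac1{d+\max\{q,2\}} .
\]
\end{Cor}

Theorem \ref{th:upper} relies on a stability bound that needs no ergodicity. Call $x\in\M^b$ a \emph{path} if $x_{t+1}\in F(x_t,[0,1]^q)$ for $t<b$, and write $h(x)=(h(x_1),\dots,h(x_b))$. The \emph{ambiguity} of $x$ at accuracy $\eps$ is
\[
\Delta_\eps(x)=\sup\big\{|x'-x| : x'\text{ is a path and }|h(x')-h(x)|\le\eps\big\}.
\]
The competing path may have any initial state and any shocks. By compactness, $\Delta_\eps$ is upper semicontinuous in $(x,h)$, and hence measurable.

\begin{Th}\label{th:stab}
Assume \eqref{eq:model}, \eqref{eq:probe}, \eqref{a1}, \eqref{a2} and $p>q$. Let $\eta\in(0,1)$ and $b\ge b_0(\eta)$. For any law of $X_1$ there is $K(\zeta)\ge1$ with $\E K\lesssim1$ such that, for all $\eps,\delta\in(0,1]$,
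\[
\p\big(\Delta_\eps(X_1,\dots,X_b)>\delta\;\big|\;\zeta\big)\le K(\zeta)\,\eps^{-\eta}\,(\eps/\delta)^{p-q}.
\]
\end{Th}

\section{Proofs}\label{proofs}

For $\eps\in(0,1]$, fix a maximal $\eps$-separated set $V_\eps\subset\M$. Then $|V_\eps|\le L\eps^{-d}$. \emph{Rounding} a point of $\M$ to its nearest point in $V_\eps$, with ties broken in a fixed order, moves it by at most $\eps$. Note that $h$ is $H$-Lipschitz and bounded by $H$. The proof of Theorem \ref{th:stab} does not use the other two theorems.

\subsection{Proof of Theorem \ref{th:upper}}

Condition on $\zeta$, fix a component $i$, and write $f$ for $f_i$. Since forecasts are bounded, we may assume that $\rho$ is below a small constant. Then $T\ge\rho^{-n}$ is large. Let $K$ be the variable of Theorem \ref{th:stab} for $\eta/2$ and the initial law $\pi$. Denote expectation for the stationary process by $\E_\pi$, and set
\begin{gather*}
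R(g)=\E_\pi|g^-(Y_t^-)-f(X_t)|,\qquad D(g)=\E_\pi\ell_g(t),\\
\|g-g_1\|=\E_\pi|g^-(Y_t^-)-g_1^-(Y_t^-)| .
\end{gather*}
The next two lemmas are proved in Appendix \ref{app:upper}.

\begin{Lem}\label{l:approx}
Some candidate $g_*$ satisfies $R(g_*)+D(g_*)\lesssim K\rho^{1-\eta/2}\log(e/\rho)$.
\end{Lem}

\begin{Lem}\label{l:unif}
With probability at least $1-\rho$, we have $|\widehat\E_1\ell-\E_\pi\ell|\le\frac12\E_\pi\ell+r$ simultaneously for all losses of the form $\ell=\ell_g(t)$ or $\ell=|g^-(Y_t^-)-g_1^-(Y_t^-)|$.
\end{Lem}

In the first three steps we work on the event of Lemma \ref{l:unif}.

\emph{Step 1: the list is short.} Let $v_t$ be the rounding of $X_t$ to $V_\rho$. Restart the chain from $v_t$ with the true shocks $\xi_{t+1},\dots,\xi_{t+b-1}$, and let $w(v_t,\xi)$ be the resulting noiseless window. Then
\[
|w(v_t,\xi)-Y_t^+|\le HL^{b-1}\rho+\sigma\le H^b\rho .
\]
These shocks are independent of $(Y_t^-,X_t)$. By Jensen's inequality,
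\[
D(g)\ge\E_\pi|g^-(Y_t^-)-g^+(w(v_t,\xi))|\ge\E_\pi\big|g^-(Y_t^-)-\E_\xi\, g^+(w(v_t,\xi))\big| .
\]
Let $\bar g(v)$ be $\E_\xi\, g^+(w(v,\xi))$ rounded to $\rho\mathbb Z$. We obtain
\begin{equation}\label{eq:key}
\E_\pi|g^-(Y_t^-)-\bar g(v_t)|\le D(g)+\rho .
\end{equation}

Suppose that $g_1$ is on the list when $g$ is examined, and that $\bar g=\bar g_1$. Since $\widehat D(g_1)\le\widehat D(g)$, inequality \eqref{eq:key} and Lemma \ref{l:unif} give
\[
\|g-g_1\|\le D(g)+D(g_1)+2\rho\le4\widehat D(g)+6r .
\]
The empirical distance is then at most $6\widehat D(g)+10r$, so $g$ is rejected. Thus $g\mapsto\bar g$ is injective on $\mathcal L$. Each $\bar g$ is a bounded function from $V_\rho$ to $\rho\mathbb Z$, whence
\begin{equation}\label{eq:list}
\log|\mathcal L|\lesssim\rho^{-d}\log(e/\rho).
\end{equation}

\emph{Step 2: the list contains a good predictor.} Some $g_0\in\mathcal L$, possibly $g_*$ itself, is within empirical distance $10(\widehat D(g_*)+r)$ of $g_*$. By Lemma \ref{l:unif},
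\[
R(g_0)\le R(g_*)+\|g_0-g_*\|\le R(g_*)+30D(g_*)+42r .
\]

\emph{Step 3: selection.} Let $\widehat S(g)$ be the criterion in step 3 of the algorithm, and let $S(g)$ be the same expression with $\E_\pi$ in place of $\widehat\E_2$. The conditional mean of $Z_{t+1,i}$ given $(Y_t^-,X_t)$ is $f(X_t)$, so $S(g)\le R(g)$.

Condition on the states and errors up to time $2b+m-1$. This fixes $\mathcal L$. By Lemma \ref{l:conc}, a union bound over $|\mathcal L|^3$ functions, and \eqref{eq:list}, with conditional probability at least $1-\rho$,
\[
\max_{g\in\mathcal L}|\widehat S(g)-S(g)|\le C\sqrt{\rho^{-d}\log(e/\rho)/T}\le r .
\]
Here we used $T\ge\rho^{-n}\ge\rho^{-d-2}$. Testing against the sign of $\widehat g^{\,-}-g_0^-$ gives
\[
\|\widehat g-g_0\|\le S(\widehat g)+S(g_0)\le2S(g_0)+2r .
\]
Hence $R(\widehat g)\le3R(g_0)+2r$.

\emph{Step 4: the forecast at time $T$.} The exceptional events have probability at most $2\rho$. By Lemma \ref{l:approx}, $\E R(\widehat g)\lesssim K\rho^{1-\eta}$. For a fixed candidate $g$, put
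\[
\phi_g(x)=\E\big[\,|g^-(Y_T^-)-f(X_T)|\;\big|\;X_{T-b+1}=x\big],
\]
so that $\pi\phi_g=R(g)$. The history up to time $t_0=\lfloor T/2\rfloor$ determines $\widehat g$. Given this history, the expected forecast error is $\sP^{T-b+1-t_0}\phi_{\widehat g}(X_{t_0})$. By Lemma \ref{l:dom}, this is at most $CR(\widehat g)+Ce^{-cT}$. We take expectations and multiply $K$ by a constant to finish the proof. \qed

\subsection{Proof of Theorem \ref{th:lower}}

We fix an arbitrary realisation of $\zeta$ and bound the Bayes risk under priors that do not depend on it. Averaging over $\zeta$ then gives the theorem.

Take $\M=[0,1]^d$, viewed as a face of $[0,1]^N$, uniform shocks, and a fixed $X_1$. The basic map is the shift
\[
F_0(x,\omega)=(\omega,x_1,\dots,x_{d-q}).
\]
To perturb it, we place disjoint open cubes of side $4\eps$, called \emph{cells}, in a given box so that they fill at least half of its volume. The \emph{core} of a cell is the concentric cube of side $2\eps$. Let $\chi_i$ be the distance to the complement of the $i$-th cell, divided by $\eps$ and truncated at $1$. If $|\theta_i|\le1$ for all $i$, the function
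\[
\varphi=\frac\eps4\sum_i\theta_i\chi_i
\]
is $1/4$-Lipschitz and equals $\eps\theta_i/4$ on the $i$-th core.

\emph{Proof of (i).} Place the cells in $\M$ and let the $\theta_i$ be independent uniform signs. Obtain $F$ from $F_0$ by replacing its first coordinate with $\omega_1+\varphi(x)\omega_1(1-\omega_1)$. Put $h_0(x)=(x_1,\dots,x_p)$. The new coordinate has a density on $[0,1]$ within $\eps/3$ of $1$. As in Example \ref{ex:ar}, the assumptions hold with a constant depending only on $d$, and $\sP^d$ has a density between two positive constants.

Let $\p_\theta$ be the law of $(X_1,\dots,X_T)$, and let $\theta'$ differ from $\theta$ only in the $i$-th sign. The transitions differ only in the $i$-th cell, so the chain rule gives
\[
\mathrm{KL}(\p_\theta,\p_{\theta'})\lesssim\eps^2(1+T\eps^d).
\]
Take $\eps=cT^{-1/(d+2)}$ with $c$ small. By Pinsker's inequality, the two laws of $(X_1,\dots,X_{T-d})$ have a common part of mass at least $1/2$. Under both laws, each remaining transition dominates $2/3$ times the transition of $F_0$. Therefore
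\[
(\p_\theta\wedge\p_{\theta'})(X_T\text{ is in the $i$-th core})\ge\tfrac12(2/3)^d(2\eps)^d .
\]
On this core, the first components of the two oracle forecasts differ by at least $(1-\vartheta)\eps/12$. We pair $\theta$ with $\theta'$, average over $\theta$ and sum over the cores, as in Assouad's lemma \cite{tsy}. There are at least $c\eps^{-d}$ cores, so the Bayes risk is at least $c\eps$.

\emph{Proof of (ii).} Let $c_0=4^{-d-2}$. Place the cells in the box
\[
\mathcal B=[1/4,3/4]^d\times[0,c_0]\times[0,1]^{q-1}
\]
of pairs $(x,\omega)$. Let the $\theta_i$ be independent and uniform on $[-1,1]^{d-q}$, and put
\[
F=F_0+(0,\varphi),\qquad h_0(x)=(x_2,\dots,x_{p+1}).
\]

We first check the assumptions. The map $F$ takes values in $\M$ and is $5/4$-Lipschitz. Its first $q$ coordinates are the shocks. Since $\varphi$ is $1/4$-Lipschitz,
\[
|x-x'|\lesssim|F(x,\omega)-F(x',\omega')|+\max_{j>d-q}|x_j-x_j'| .
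\]
So successors are parametrised in a Lipschitz way by their first $q$ coordinates, and predecessors by their last $q$ coordinates. This gives \eqref{a2}. If $d$ consecutive shocks lie in $[1/4,3/4]^q$, then no cell is visited during these steps, and the final state consists of coordinates of these shocks. This gives Doeblin's condition for $\sP^d$, and hence \eqref{a3}.

Let $E$ be the event that $(X_{T-1},\xi_T)$ lies in the core of a cell not visited by any earlier pair $(X_{t-1},\xi_t)$. Condition on $\theta$ and on the history up to time $T-d-1$. Restrict to the event that $\xi_{T-d},\dots,\xi_{T-1}\in[1/4,3/4]^q$. The restricted law of $(X_{T-1},\xi_T)$ has density at least $2^{-dq}$ on $\mathcal B$. The cores have total volume bounded below by a constant, and the cores of visited cells have volume at most $T(2\eps)^{d+q}$. Hence $\p(E)\gtrsim1$ for $\eps=cT^{-1/(d+q)}$ with $c$ small.

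On $E$, reveal all states and shocks before time $T$, together with the index $i$ of the new cell. Then $\theta_i$ is still uniform, and it is independent of $\xi_T$. So $X_T$ is conditionally uniform on a box which is a union of cubes of side $s=\eps/2$. The $q$-th component of any forecast now has the form $G(h(X_T))$.

Let $f^0(x)=x_1+\vartheta\,\E_\xi\,\zeta_q(F_0(x,\xi))$ be the $q$-th component of the oracle for $F_0$. As $\varphi$ vanishes unless $\omega_1\le c_0$, we have $|f_q-f^0|\le c_0\eps$. The map
\[
\Psi(x)=\big(f^0(x),h(x),x_{p+2},\dots,x_d\big)
\]
is the identity plus a $\vartheta$-Lipschitz map, so $\Psi$ and its inverse are $2$-Lipschitz. In a cube of side $s$, consider the set where $|G(h(x))-f^0(x)|\le4^{-d}s/2$. By Fubini's theorem, its image under $\Psi$ has volume at most $4^{-d}s(2s)^{d-1}$. The set itself thus has volume at most $s^d/2$. Consequently the conditional mean of $|G(h(X_T))-f^0(X_T)|$ is at least $4^{-d-1}s=2c_0\eps$. The Bayes risk is at least $\p(E)c_0\eps$.

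\emph{Proof of (iii).} Take $F=F_0$ and $h_0(x)=(|x_1-1/2|+x_{q+1},x_2,\dots,x_p)$. Reveal the states before time $T$ and the last $q-p$ coordinates of $\omega=\xi_T$. Any forecast becomes a function of
\[
\Xi(\omega)=(|\omega_1-1/2|,\omega_2,\dots,\omega_q)+\vartheta\widetilde\zeta(\omega),
\]
where $\widetilde\zeta$ is $1$-Lipschitz and bounded by $1$. By the contraction principle, each of the slabs $\{\omega_1\le1/4\}$ and $\{\omega_1\ge3/4\}$ has an image containing the box $[0.35,0.4]\times[0.1,0.9]^{q-1}$. Since $\Xi$ is $2$-Lipschitz, both image measures dominate $2^{-q}$ times Lebesgue measure on this box. Now $|f_1(X_T)-1/4-\omega_1|\le\vartheta$. So $f_1(X_T)\le0.6$ on the first slab and $f_1(X_T)\ge0.9$ on the second. The risk is therefore bounded below by a constant. \qed

\subsection{Proof of Theorem \ref{th:stab}}

Let $\gamma=\eta/(2(d+\kappa))\le1/4$, fix $0<\eps\le\delta\le1$, and put $\eps'=\eps^{1-\gamma}$. We write $A\preceq A'$ for $A\le C\log^C(e/\eps)A'$. The goal is the bound
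\begin{equation}\label{eq:goal}
\p(\Delta_\eps>\delta)\preceq\eps^{-\gamma d}(\eps'/\delta)^\kappa=\eps^{-\eta/2}(\eps/\delta)^\kappa ,
\end{equation}
where the probability is over both $\zeta$ and the true path $x=(X_1,\dots,X_b)$. We may assume $\delta\ge4\eps$. Let $\mathcal X=\{x_1,\dots,x_b\}$, and let $\p_\zeta$ denote probability for fixed $x$.

A \emph{walk} is a sequence $y\in V_\eps^b$ with $y_t\to_\eps y_{t+1}$ for $t<b$. A \emph{segment} is a sequence of the same kind indexed by a subinterval of $\{1,\dots,b\}$. We list it as $y_{t_0},\dots,y_{t_k}$, in either increasing or decreasing order of time. A walk or segment is \emph{compatible} if $|h(y_t)-h(x_t)|\le(H+1)\eps$ at all its times. The \emph{novelties} and the \emph{weight} of a segment are
\[
u_i=\max\big\{\eps,\ \dist(y_{t_i},\mathcal X\cup\{y_{t_0},\dots,y_{t_{i-1}}\})\big\}\quad(1\le i\le k),\qquad \prod_{i=1}^k\frac{u_i}\eps .
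\]
A step of novelty $u$ can be made in about $(u/\eps)^q$ ways, while each choice is compatible with probability at most about $(\eps/u)^p$. The next lemma, proved in Appendix \ref{app:stab}, makes this precise.

\begin{Lem}\label{l:seg}
Fix $x$, a set $V\subset V_\eps$ and $\Lambda>0$. Let $E$ be the event that some compatible segment starts in $V$ and has weight at least $\Lambda$. Then $\p_\zeta(E)\preceq|V|\Lambda^{-\kappa}$. If $|x_s-x_t|\ge u\ge\eps$, then for every $\beta>0$,
\[
\p_\zeta\big(E,\ |h(x_s)-h(x_t)|\le\beta\big)\preceq|V|\Lambda^{-\kappa}(\beta/u)^p .
\]
\end{Lem}

\emph{Step 1: every compatible walk comes close to $\mathcal X$.} Call a walk \emph{detached} if all its points are farther than $\eps'$ from $\mathcal X$. We show that
\begin{equation}\label{eq:det}
\p(\text{some compatible walk is detached})\preceq\eps^\kappa .
\end{equation}
Apply Lemma \ref{l:seg} with $V=V_\eps$ and $\Lambda=\eps^{-d-1}$. Outside an event of probability $\preceq\eps^\kappa$, each compatible walk, read forwards, has fewer than $(d+1)/\gamma$ novelties exceeding $\eps'$.

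Suppose that such a walk is detached. At every other time $t\ge2$, the point $y_t$ is within $\eps'$ of an earlier point of the walk. Compatibility then gives
\begin{equation}\label{eq:rep}
|h(x_t)-h(x_s)|\le(3H+2)\eps'\quad\text{for some }s<t .
\end{equation}
By the choice of $b$, at least $6\kappa$ times satisfy \eqref{eq:rep}. So one of two things happens.
\begin{itemize}
\item At $2\kappa$ times, $x_t$ is within $\sqrt\eps$ of an earlier true state. By \eqref{a2} and the Markov property, this has probability $\lesssim\eps^\kappa$.
\item At $4\kappa$ times, \eqref{eq:rep} holds although $x_t$ is farther than $\sqrt\eps$ from all earlier true states. By Lemma \ref{l:fresh} and a union bound over the indices, this has probability $\preceq(\eps'/\sqrt\eps)^{4\kappa p}\le\eps^\kappa$.
\end{itemize}
This proves \eqref{eq:det}.

\emph{Step 2: a compatible walk that comes close to $\mathcal X$ follows $x$.} Suppose that $\Delta_\eps(x)>\delta$ and that no compatible walk is detached. Rounding a competing path gives a compatible walk $y$ and a time $t$ with $|y_t-x_t|>3\delta/4$. For some $t_0$, the point $y_{t_0}$ belongs to
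\[
V=\{v\in V_\eps:\dist(v,\mathcal X)\le\eps'\},\qquad |V|\le bL\eps^{-\gamma d}.
\]
Consider the segment from $t_0$ to $t$. Let $U$ be the smallest number of the form $2^j\eps'$, $j\ge0$, that bounds all its novelties. Its weight is at least $U/(2\eps')$. By induction along the segment, $|y_t-x_s|\le bU$ for some $s$.

If $bU\ge\delta/4$, the weight is at least $\delta/(8b\eps')$. By Lemma \ref{l:seg}, this case has probability $\preceq\eps^{-\gamma d}(\eps'/\delta)^\kappa$.

If $bU<\delta/4$, then $|x_s-x_t|\ge\delta/2$, while compatibility gives $|h(x_s)-h(x_t)|\le CU$. For fixed $s,t,U$, the second bound of Lemma \ref{l:seg} shows that this case has probability
\[
\preceq\eps^{-\gamma d}(\eps'/U)^\kappa(U/\delta)^p\le\eps^{-\gamma d}(\eps'/\delta)^\kappa .
\]
There are at most $C\log(e/\eps)$ choices of $s,t,U$. Together with \eqref{eq:det}, this proves \eqref{eq:goal}.

\emph{Step 3: all scales at once.} Define
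\[
K=C+C\sum_{\eps\le\delta}\eps^{\eta}(\delta/\eps)^\kappa\,\p(\Delta_\eps>\delta\mid\zeta),
\]
where $\eps$ and $\delta$ run over $\{1,1/2,1/4,\dots\}$. By \eqref{eq:goal}, $\E K\lesssim1$. For general $\eps$ and $\delta$, round $\eps$ up and $\delta$ down to powers of two and use monotonicity. If the rounded values satisfy $\eps>\delta$, the claimed bound exceeds one. \qed

\appendix

\section{Technical tools}

The following facts about Markov chains are of a standard kind. We include proofs because the chain may be periodic.

\begin{Lem}\label{l:doeblin}
Let $\mathsf A=k^{-1}\sum_{j=1}^k\sP^j$. Suppose that $\mathsf A(x,\cdot)\ge\beta\nu$ for all $x$, where $\beta>0$ and $\nu$ is a probability measure. Then \eqref{a3} holds with $L=2k/\beta$.
\end{Lem}

\begin{proof}
The kernel $\mathsf A$ contracts total variation by the factor $1-\beta$, so it has a unique stationary law $\pi$. The law $\pi\sP$ is also stationary for $\mathsf A$, so $\pi\sP=\pi$. The series $w=\sum_{i\ge0}\mathsf A^i(\phi-\pi\phi)$ has norm at most $2\|\phi\|_\infty/\beta$. The function $\psi=k^{-1}\sum_{j=1}^k\sum_{i=0}^{j-1}\sP^iw$ satisfies $\psi-\sP\psi=w-\mathsf Aw=\phi-\pi\phi$.
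\end{proof}

The blocks $W_t=(X_s,e_s)_{|s-t|<b}$, $t\ge b$, form a Markov chain. Given $\zeta$, the block $W_t$ determines $Y_t^-$, $Y_t^+$ and $Z_{t+1}$.

\begin{Lem}\label{l:conc}
Assume \eqref{a3} and put $\tau=2b+L$. Let $0\le\phi\le1$ and $\mu=\E_\pi\phi(W_t)$. Let $\widehat\mu$ be the average of $\phi$ over $m$ consecutive blocks, started from any block. For $\theta\in(0,1/2]$ and $z>0$, with probability at least $1-6e^{-z}$,
\[
|\widehat\mu-\mu|\le4\theta\mu+\frac{2\tau z}{\theta m}.
\]
In particular, $|\widehat\mu-\mu|\lesssim\sqrt{z/m}$ with probability at least $1-6e^{-z}$.
\end{Lem}

\begin{proof}
Let $\mathsf Q$ be the transition operator of the blocks. Then $\mathsf Q^{2b-1}\phi$ is a function $\phi_1$ of the last state in the block, and $\pi\phi_1=\mu$. Take $\psi$ from \eqref{a3} for $\phi_1$ and evaluate it at this last state. The function $U=\sum_{j=0}^{2b-2}(\mathsf Q^j\phi-\mu)+\psi$ satisfies $|U|\le\tau$ and $U-\mathsf QU=\phi-\mu$.

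Put $\lambda=\pm\theta/\tau$ and $v=1+\lambda U\in[1-\theta,1+\theta]$. Then
\[
\mathsf Qv=v-\lambda(\phi-\mu)\le v\,e^{-\lambda(\phi-\mu)/v}.
\]
Number the blocks from $1$. The sequence $v(W_{k+1})\exp\{\lambda\sum_{t\le k}(\phi(W_t)-\mu)/v(W_t)\}$ is a supermartingale, so its exponential factor has mean at most $3$. Markov's inequality for both signs of $\lambda$ gives, with probability at least $1-6e^{-z}$,
\[
\frac{\widehat\mu}{1+\theta}-\frac\mu{1-\theta}\le\frac{\tau z}{\theta m},\qquad
\frac{\mu}{1+\theta}-\frac{\widehat\mu}{1-\theta}\le\frac{\tau z}{\theta m}.
\]
Rearranging proves the first claim. For the second, take $\theta=\sqrt{z/m}$ if $z\le m/4$. Otherwise it is trivial.
\end{proof}

\begin{Lem}\label{l:dom}
Assume \eqref{a3} and put $l=\lceil4L\rceil$. For bounded $\phi\ge0$ and $k\ge0$,
\[
\|\sP^k\phi\|_\infty\le2l\,\pi\phi+2^{-\lfloor k/l\rfloor}\|\phi\|_\infty .
\]
\end{Lem}

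\begin{proof}
The sequence $M_k=\|\sP^k\phi\|_\infty$ is nonincreasing. Let $\phi_*=\max_{0\le j<l}\sP^{k+l-j}\phi$. Then $\phi_*\le M_k$ and $\pi\phi_*\le l\pi\phi$. Applying \eqref{a3} to $\phi_*$ and telescoping, we get
\[
l\,\sP^{k+l}\phi\le\sum_{j=0}^{l-1}\sP^j\phi_*\le l\pi\phi_*+2LM_k .
\]
So $M_{k+l}\le l\pi\phi+M_k/2$, and the claim follows by iteration.
\end{proof}

\section{Proofs related to Theorem \ref{th:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{l:approx}}

For $\eps=\eps_j$, let $a_j$ have the vertices $V_\eps$ and the edges $\to_\eps$. Give a vertex $v$ the label $h(v)$ and the value $f(v)$, both rounded towards zero to the grid of step $\eps$. By \eqref{a1} and \eqref{a2}, this is an $\eps$-graph. Put $g_*=(a_0,\dots,a_J)$.

Let $x$ be a path and let $w$ satisfy $|w-h(x)|\le(H^b+1)\rho$. The rounding of $x$ is a walk whose labels are within $(H+1)\eps+(H^b+1)\rho\le3H^b\eps$ of $w$. So a matching walk exists.

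Conversely, let $y$ be any matching walk. Start the dynamics at $y_1$ and apply the shocks that witness the edges of $y$. By the Lipschitz property of $F$, this gives a path $x'$ with $|x'-y|\le C\eps$. Then $|h(x')-h(x)|\le C\eps$, and so $|y-x|\le C\eps+\Delta_{C\eps}(x)$. Since $f$ is $HL$-Lipschitz,
\[
\max\big\{|a_j^-(w)-f(x_b)|,\ |a_j^+(w)-f(x_1)|\big\}\le A_j(x):=C\big(\eps_j+\Delta_{C\eps_j}(x)\big)
\]
for all such $w$.

Say that level $j$ \emph{fails} if $A_j(x)>2^{-j}$. For a stationary path, Theorem \ref{th:stab} bounds the probability of failure by
\[
CK\rho^{-\eta/2}(2^j\eps_j)^\kappa\le CK\rho^{-\eta/2}\,2^j\rho .
\]
Indeed, the theorem applies when $2^j\eps_j$ is below a small constant, and otherwise the bound is trivial. The last inequality follows from the definition of $\eps_j$ and from $2^j\eps_j\le1$.

Before the first failure, the projections in \eqref{eq:chain} are inactive and the sum telescopes. If the first failure occurs at level $j$, the remaining terms add up to at most $C2^{-j}$, so both $g_*^-(w)$ and $g_*^+(w)$ have error at most $C2^{-j}$. If no level fails, the errors are at most $2^{-J}\le2\rho$. The expected supremum of the errors over $w$ is therefore at most
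\[
2\rho+C\sum_{j=0}^J2^{-j}K\rho^{-\eta/2}\,2^j\rho\lesssim K\rho^{1-\eta/2}\log(e/\rho).
\]
Apply this to $g_*^-$ on the path ending at $X_t$, and to $g_*^+$ on the path starting at $X_t$. The target is $f(X_t)$ in both cases. Since $\sigma\le\rho$, the admissible $w$ include all windows appearing in $R(g_*)$ and $D(g_*)$. \qed

\subsection{Proof of Lemma \ref{l:unif}}

An $\eps$-graph is specified by its out-neighbour lists, labels and values. So the logarithm of the number of $\eps$-graphs is at most $C\eps^{-d-q}\log(e/\eps)$. The logarithm of the number of pairs of initial sequences $(a_0,\dots,a_j)$ is at most
\[
z_j=C\eps_j^{-d-q}\log^2(e/\rho).
\]
For large $C$, using $z=2z_j$ in Lemma \ref{l:conc} makes the total failure probability in the union bounds below at most $\rho$. All losses are bounded by $2(H+3)$, so the lemma applies after rescaling.

If $p=q+1$, apply the first claim of Lemma \ref{l:conc} to each loss, with $\theta=1/8$ and $z=2z_J$. The additive term is at most
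\[
C\rho^{-d-q}\log^2(e/\rho)/T\le C\rho\log^2(e/\rho)\le r .
\]

If $p\ge q+2$, let $\ell_j$ be the loss computed with the sums \eqref{eq:chain} stopped at level $j$, and let $\ell_{-1}=0$. The projections in \eqref{eq:chain} ensure that $|\ell_j-\ell_{j-1}|\lesssim2^{-j}$. Apply the second claim of Lemma \ref{l:conc} to each increment, shifted and rescaled to take values in $[0,1]$. We have $d+q\le n$ and $T\ge\rho^{-n}$. So the deviation at level $j$ is at most
\[
C2^{-j}\sqrt{z_j/T}\lesssim2^{-j}(2^j\rho)^{n/4}\log(e/\rho)\le\rho\log(e/\rho),
\]
because $2^j\rho\le1$ and $n\ge d+2\ge4$. The sum over $j$ is at most $C\rho\log^2(e/\rho)\le r$. \qed

\section{Proofs related to Theorem \ref{th:stab}}\label{app:stab}

\begin{Lem}\label{l:fresh}
Fix points $z_1,\dots,z_k\in\M$, $k\le2b$, and a set $I\subset\{2,\dots,k\}$. For $i\in I$, let $j(i)<i$, $\beta_i>0$ and $\eps\le u_i\le\min_{j<i}|z_i-z_j|$. Then
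\[
\p_\zeta\big(|h(z_i)-h(z_{j(i)})|\le\beta_i\text{ for all }i\in I\big)\preceq\prod_{i\in I}(\beta_i/u_i)^p .
\]
\end{Lem}

\begin{proof}
For $i\in I$, choose $k_i\ge1$ with $u_i/4<2^{-k_i}\le u_i/2$. Take a tent function of level $k_i$ in \eqref{eq:probe} centred within $2^{-k_i-1}$ of $z_i$. It is at least $u_i/8$ at $z_i$ and vanishes at all earlier points. In particular, the chosen tents are distinct.

Condition on the coefficients of all other tents, and reveal the chosen coefficients in increasing order of $i$. The difference $h(z_i)-h(z_{j(i)})$ does not involve the later coefficients. It equals a known vector plus a scalar multiple of the $i$-th coefficient, and the scalar is at least $cu_i/\log^2(e/\eps)$. So the $i$-th inequality has conditional probability $\preceq(\beta_i/u_i)^p$. Multiplying these bounds proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{l:seg}}

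Fix a segment, with weight $\mathrm w$. List the true points first and then $y_{t_0},\dots,y_{t_k}$. Apply Lemma \ref{l:fresh} to the compatibility conditions at the steps with $u_i>\eps$. It shows that the segment is compatible with probability $\preceq\mathrm w^{-p}$. For the second claim, begin the list with $x_s,x_t$ and add the condition on this pair. This multiplies the bound by $(\beta/u)^p$.

It remains to sum over segments. Suppose that $y_{t_0},\dots,y_{t_{i-1}}$ have been chosen. The next point lies in $V_\eps\cap\Gamma_\eps(y_{t_{i-1}})$. If its novelty is at most $u$, it also lies in one of at most $2b$ given balls of radius $u$. By \eqref{a2}, there are at most $2bL(u/\eps)^q$ such points. Grouping the novelties dyadically gives
\[
\sum_{y_{t_i}}(\eps/u_i)^q\lesssim\log(e/\eps).
\]
We sum successively from the last point to the first, and then over the at most $b^2$ choices of the end times. This yields $\sum\mathrm w^{-q}\preceq|V|$, where the sum is over all segments starting in $V$. Therefore
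\[
\sum_{\mathrm w\ge\Lambda}\mathrm w^{-p}\le\Lambda^{-\kappa}\sum\mathrm w^{-q}\preceq|V|\Lambda^{-\kappa},
\]
and the union bound proves both claims. \qed

\end{document}
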